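# A Record-Length Barrier in a Population Model for a Transdermal Alcohol Biosensor with Diffusivity Not Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the population model of Sirlanci et al., transdermal alcohol concentration is the mean output of a diffusion equation with random diffusivity $q_1$ and gain $q_2$. We ask how much two populations can differ when their first $N$ samples agree exactly. We compare the averages $\mathbb E[q_2f(q_1)]$, with $f$ smooth and compactly supported, over nonparametric classes of laws on a bounded rectangle that reaches down to $q_1=0$. For a fixed sampling interval, and in the worst case over $f$ with any fixed number of bounded derivatives, the discrepancy is at least $N^{-1/2-o(1)}$ for arbitrary laws and at least $N^{-5/2-o(1)}$ for bounded densities. These bounds are unconditional. If the Riemann hypothesis holds for the nonprincipal Dirichlet $L$-function modulo 4, they are the exact rates for every nonzero $f$. Without that hypothesis we obtain the upper bound $N^{-2+o(1)}$ for bounded densities. In contrast, the discrepancy decays faster than every power of $N$ if the diffusivity is bounded away from zero, or if the samples fill a fixed time interval.

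## 1. Introduction

A transdermal biosensor measures the ethanol that has passed from the blood through the skin. Since this transport varies among people, devices and occasions, Sirlanci et al. [11] describe it by a diffusion equation with random parameters. They estimate the law of the parameters by fitting the mean output to sampled transdermal alcohol concentration (TAC).

Their theory keeps the diffusivity away from zero, and their consistency theorem lets the sampling interval tend to zero. Their experiment differs in both respects. The sensor reports every five minutes, and the fitted lower endpoint for the diffusivity is $0.0000$. This suggests a question. *If the sampling interval is fixed and arbitrarily slow diffusion is allowed, how much of the population is determined by a record of length $N$, even without noise?*

The approximation theory in [11,12] does not address this question. The consistency theorems in [11], and in the nonparametric treatment [1], assume that the continuous-time fit has a unique minimizer. We know of no earlier rate in terms of record length for this model.

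For mixtures of single exponentials, the question is a Hausdorff moment problem (see [14] for a related question about finite kinetic data). There Jackson's theorem shows that smooth averages are determined faster than every power of $N$, even if the decay rates reach zero. We show that for diffusion this is false. There is a power-law barrier that no amount of smoothness of the averaged function removes.

The reason is that the higher modes of slow skins can cancel the first mode of faster ones. For small diffusivity the decay rates are nearly in the ratios $1:9:25:\cdots$, with weights nearly proportional to $1,-\frac13,\frac15,\dots$. The cancellation is therefore governed by

$$L(s)=\sum_{n\ \mathrm{odd}}\chi(n)n^{-s},\qquad \chi(n)=(-1)^{(n-1)/2}.$$

Several ingredients have precedents. The link between Brownian passage times and $L$-functions is surveyed in [3]. Zeros of zeta functions enter uniqueness and approximation problems in Salem's criterion [10], in the Nyman–Beurling theory [2], and in a recent statistical construction [6]. Lower bounds built from zeros appear in Burnol [4], and our use of Poisson summation is related to [5]. Those works concern exact convolution operators. The evaporation boundary condition destroys that structure here, and we must also match finitely many samples exactly.

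The paper is organized as follows. Section 2 describes the model and states the results. Section 3 gives two representations of the output and a dual formulation. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 treats a variant that uses only the washout phase, and Section 7 has concluding remarks.

Throughout, $n$ runs over the odd positive integers. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-K})$ for every $K$. We fix a smooth cutoff $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. With $D=x\,d/dx$, we put

$$\|h\|_{a,r}=\max_{i\le r}\sup_{x>0}x^{-a}|D^ih(x)|.$$

The space $\Sigma^a$ consists of the smooth functions that vanish near $0$ and have $\|h\|_{a,r}<\infty$ for all $r$. Constants may depend on a fixed positive lower bound for the supports, but never on $N$.

## 2. The Population Model and the Accuracy Attainable from a Finite Record

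The model of [11], with blood alcohol input $u$ and TAC output $y$, is

$$\varphi_t=q_1\varphi_{\eta\eta}\quad(0<\eta<1),\qquad \varphi(0,\cdot)=0,\qquad y(t)=\varphi(t,0),\tag{2.1}$$

$$q_1\varphi_\eta(t,0)=\varphi(t,0),\qquad q_1\varphi_\eta(t,1)=q_2u(t).\tag{2.2}$$

The pair $(q_1,q_2)$ has a law $P$ on $Q=(0,b_1]\times[0,b_2]$. We consider two classes $\mathcal P_d$, $d\in\{0,2\}$.

i. $\mathcal P_0$ consists of all laws on $Q$.

ii. $\mathcal P_2$ consists of the laws with density between fixed constants $\gamma_1$ and $\gamma_2$, where $0\le\gamma_1<1/(b_1b_2)<\gamma_2$. This corresponds to assumption (v) of [11].

Let $U(t;q_1)$ be the output for $u\equiv1$ and $q_2=1$. For a sampling interval $\tau$, put

$$Y_j(P)=\mathbb E_P\big[q_2\{U(j\tau;q_1)-U((j-1)\tau;q_1)\}\big].$$

A zero-order hold input $(u_i)$ has mean output $\sum_{i<j}u_iY_{j-i}$ at time $j\tau$. Thus the mean outputs of all episodes of length at most $N$ depend only on $Y_1,\dots,Y_N$, and one episode of length $N$ with $u_0\ne0$ determines these numbers. They depend on $P$ only through the measure $\mathbb E_P[q_2;\,q_1\in\cdot\,]$. The appropriate targets are therefore $\Phi_f(P)=\mathbb E_P[q_2f(q_1)]$, and we define

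$$\omega_N(f)=\sup\big\{|\Phi_f(P)-\Phi_f(P')|:\ P,P'\in\mathcal P_d,\ Y_j(P)=Y_j(P')\text{ for }j\le N\big\}.\tag{2.3}$$

In the statistical model of [11], the data are the mean output plus noise. Every estimator of $\Phi_f$ then has worst-case mean absolute error at least $\omega_N(f)/2$ over $\mathcal P_d$, however many episodes of length $N$ are observed.

For a nondegenerate compact interval $I\subset(0,b_1)$, let $C_I^\infty$ be the Fréchet space of smooth real functions supported in $I$.

**Theorem 2.1** Fix $\tau>0$, $d\in\{0,2\}$, $I$, $r\ge0$ and $\varepsilon>0$. For all large $N$,

$$\sup\{\omega_N(f):f\in C_I^\infty,\ \|f\|_{C^r}\le1\}\ge N^{-d-1/2-\varepsilon}.$$

Moreover, $\limsup_N N^{d+1/2+\varepsilon}\omega_N(f)=\infty$ for a residual set of $f\in C_I^\infty$.

Let $\Theta\in[\frac12,1]$ be the supremum of the real parts of the zeros of $L$. The Riemann hypothesis for $L$ is the statement $\Theta=\frac12$.

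**Theorem 2.2** Fix $\tau>0$, $d\in\{0,2\}$, a nonzero $f\in C_c^\infty(0,b_1)$ and $\varepsilon>0$. For all large $N$,

$$N^{-d-\Theta-\varepsilon}\le\omega_N(f)\le N^{-d-1+\Theta+\varepsilon}.$$

In particular, if $\Theta=\frac12$, then $\omega_N(f)=N^{-d-1/2+o(1)}$.

**Theorem 2.3** Let $f\in C_c^\infty(0,b_1)$. Suppose either that $\tau$ is fixed and the laws in (2.3) are restricted to $q_1\ge a_1>0$, or that $\tau=T/N$ with $T$ fixed. Then $\omega_N(f)=O(N^{-\infty})$.

Finally, let $\Lambda$ be the decay rate of the slowest mode when $q_1=b_1$. Define $\omega_N^*(f)\ge\omega_N(f)$ by relaxing the constraint in (2.3) to

$$|Y_j(P)-Y_j(P')|\le e^{-\Lambda j\tau},\qquad j\le N.$$

This compares only the washout phases, since it tolerates a transient that decays like the response of the fastest skin.

**Theorem 2.4** Fix $\tau>0$ and $d\in\{0,2\}$. The upper bound of Theorem 2.2 also holds for $\omega_N^*$. One has $\omega_N^*(f)=N^{-d-1/2+o(1)}$ for every nonzero $f\in C_c^\infty(0,b_1)$ if and only if $\Theta=\frac12$.

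## 3. Two Representations of the Output and a Dual Formulation

Write $q=q_1$. From now on, functions of $q$ are regarded as functions of $x=q^{-1/2}\in[x_0,\infty)$, where $x_0=b_1^{-1/2}$. For $q_2=1$, the transfer function of (2.1)–(2.2) at $\kappa^2$ is

$$\big(\cosh\kappa x+(\kappa/x)\sinh\kappa x\big)^{-1}.\tag{3.1}$$

Its poles are at $\kappa^2=-p_n^2$, where $p_n=k_n/x$ and $k_n+\arctan(qk_n)=n\pi/2$. With $v_n=q^2k_n^2$, the residues give the eigenfunction expansion

$$U(t;q)=\sum_nc_n(1-e^{-p_n^2t}),\qquad c_n=\frac{2\chi(n)\sqrt{1+v_n}}{k_n(1+q+v_n)}.\tag{3.2}$$

Here $c_n=O(n^{-2})$ locally uniformly in $x$, and $\Lambda=p_1(x_0)^2$. Define $z_n(x)$ and $W_n(x)$ by

$$p_n=\frac{n\pi}{2z_n},\qquad c_n=\frac{4\chi(n)}{\pi n}W_n.$$

**Lemma 3.1** Uniformly in $n$ and $x\ge x_0$, we have $z_n\asymp x$, $z_n'\asymp1$, and

$$|D^i\log(z_n/x)|\le C_ix^{-2},\qquad |D^i(W_n-1)|\le C_i(x^{-2}+n^2x^{-4}).\tag{3.3}$$

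Also $p_n\ge2p_1$ for $n\ge3$.

**Proof** The equation for $k=k_n$ gives $(n-1)\pi/2<k<n\pi/2$ and $1\le z_n/x\le1+q$. Put $v=v_n$ and $e=q/(1+q+v)$. Implicit differentiation gives $D\log k=2e$ and $Dv=-4(1-e)v$. Hence every $D$-derivative of $e$, $v/(1+v)$ or $v/(1+q+v)$ is bounded by a constant times that same function. Since $W_n=(z_n/x)\sqrt{1+v}/(1+q+v)$, this proves (3.3).

Finally, $D\log z_n=(1+v-q)/(1+v+q)$. The relation $qk=\cot k$ gives $q/(1+v)=\sin(2k)/(2k)$. This stays away from $1$ because $k\ge k_1(x_0)>0$. ∎

For a function $g$ on $(0,\infty)$, set

$$\mathcal Tg(x)=\sum_nc_n(x)g(p_n(x)).$$

Let $V(g)$ be the supremum of $|g|$ plus the total variation of $g$. The sequence $|c_n|$ is decreasing, and $|c_n|p_n$ is unimodal and at most $2/x$. Abel summation therefore gives

$$\Big|\sum_{n\le n_0}c_ng(p_n)\Big|\le C\min\{V(g),\ x^{-1}V(g/p)\}\quad\text{for all }n_0.\tag{3.4}$$

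The second representation comes from the method of images. Let $\ell_n(u)=e^{-u}\mathrm L_{(n-1)/2}(2u)$, where $\mathrm L_k$ is the Laguerre polynomial. We have $|\ell_n|\le1$ [13, §7.21]. The explicit series gives $|\mathrm L_k(2u)|\le5^ke^{u/2}$, and $\mathrm L_k'=-\sum_{i<k}\mathrm L_i$. Consequently

$$|\ell_n^{(i)}(u)|\le n^i\min(1,3^ne^{-u/2}),\qquad\int_0^\infty(1+u)^l|\ell_n^{(i)}|\,du\le C_ln^{i+l+1}.\tag{3.5}$$

Define

$$S(x,\xi)=2x\sum_{n\le\xi/x}\ell_n(x(\xi-nx)).$$

Its Laplace transform in $\xi$ is

$$\frac{2x}{\kappa+x}\sum_n\Big(\frac{\kappa-x}{\kappa+x}\Big)^{(n-1)/2}e^{-n\kappa x},$$

which sums to (3.1). By (3.2), the function (3.1) also equals $\sum c_np_n^2/(\kappa^2+p_n^2)$. Uniqueness of Laplace transforms yields

$$\int_0^\xi S(x,\xi')\,d\xi'=\sum_nc_n(1-\cos p_n\xi).\tag{3.6}$$

Hence, for smooth rapidly decreasing $H$ on $[0,\infty)$,

$$g(p)=\int_0^\infty H'(\xi)(\cos p\xi-1)\,d\xi\quad\Longrightarrow\quad\mathcal Tg(x)=\int_x^\infty S(x,\xi)H(\xi)\,d\xi.\tag{3.7}$$

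The last integral is $2\sum_n\int_0^\infty\ell_n(u)H(nx+u/x)\,du$. Differentiating in $x$ and integrating by parts in $u$, we obtain

$$\tfrac12(1-x^{-1}\partial_x)\mathcal Tg(x)=\sum_n\Big\{nH(nx)+\int_{nx}^\infty xE_n(x(\xi-nx),x)H(\xi)\,d\xi\Big\},\tag{3.8}$$

where $E_n(u,x)=\ell_n+n\ell_n'-x^{-2}(u\ell_n)'$. Note that $\ell_1+\ell_1'=0$.

We now dualize (2.3). Let $\mathcal G_N$ consist of the functions $g(p)=G(e^{-\tau p^2})$, where $G(\zeta)=\sum_{j=0}^NG_j\zeta^j$ is real and $G(1)=0$. By (3.2), $\mathcal T\mathcal G_N$ is the span of the functions $U(j\tau;\cdot)$, $j\le N$. For such $g$, (3.7) holds with

$$H(\xi)=-\sum_{j\ge1}G_j\operatorname{erfc}\frac{\xi}{2\sqrt{j\tau}},\qquad H'(\xi)=\frac1\pi\int_{\mathbb R}(g(p)-g(\infty))e^{ip\xi}\,dp.\tag{3.9}$$

In particular, $\mathcal Tg$ decays rapidly as $x\to\infty$. Put

$$\|F\|_{(0)}=\sup_{x\ge x_0}|F|,\qquad\|F\|_{(2)}=\int_{x_0}^\infty|F|\,x^{-3}dx,\qquad[g]=\sum_{j\ge0}|G_j|e^{-\Lambda j\tau}.$$

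**Lemma 3.2** We have

$$\omega_N(f)\asymp\inf_{g\in\mathcal G_N}\|f-\mathcal Tg\|_{(d)},\qquad\omega_N^*(f)\asymp\inf_{g\in\mathcal G_N}\big(\|f-\mathcal Tg\|_{(d)}+[g]\big).$$

The constants are independent of $f$, and in the first relation also of $\tau$.

**Proof** We use the standard duality of optimal recovery [7]. Consider the differences of the measures $\mathbb E_P[q_2;\,q_1\in\cdot\,]$, $P\in\mathcal P_d$. They form a bounded subset of the dual of $C_0(0,b_1]$ if $d=0$, and of $L^1(0,b_1)$ if $d=2$.

This subset contains every sufficiently small element $m$ of the dual. For $d=0$, put the masses $m^\pm/b_2$ on the edge $q_2=b_2$ and the remaining mass on $q_2=0$. For $d=2$, add $m(q_1)\varsigma(q_2)$ to the uniform density, where $\varsigma$ is bounded, $\int\varsigma=0$ and $\int q_2\varsigma=1$.

The Hahn–Banach theorem now gives the first relation. It gives the second with the penalty $\sum_{j=1}^N|\beta_j|e^{-\Lambda j\tau}$, where $G=(1-\zeta)\sum\beta_j\zeta^{j-1}$. This penalty is comparable to $[g]$, because the power series of $(1-\zeta)^{\pm1}$ converge absolutely at $\zeta=e^{-\Lambda\tau}$. ∎

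## 4. Approximation and Convergence

Define

$$\mathcal Lh(x)=\sum_n\frac{\chi(n)}n\,h(x/n).$$

The function $L$ is entire and of polynomial growth in vertical strips, and $|L(s)|\ge\frac12$ for $\operatorname{Re}s\ge2$.

**Lemma 4.1** (a) Let $0<\delta<\frac14$ and $\frac12\le\operatorname{Re}s\le2$. If $B$ and $B/L$ are holomorphic on the disc of radius $\delta$ about $s$, then $|B(s)/L(s)|\le(2+|s|)^{C_\delta}\sup|B|$, with the supremum taken over that disc.

(b) If $a'>\max(a,\Theta-1)$, there is $r_0$ such that $\|h\|_{a',r}\le C_r\|\mathcal Lh\|_{a,r+r_0}$ for all $r$ and all smooth $h$ vanishing near $0$.

**Proof** (a) On the disc of radius $2$ about $2+i\operatorname{Im}s$, the function $\log|L|$ is at most $C\log(2+|s|)$. By subharmonicity its mean is at least $-\log2$. Its $L^1$ norm there is thus $O(\log(2+|s|))$. Now apply the sub-mean value inequality to $\log|B/L|$ on the small disc.

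(b) Möbius inversion and Mellin inversion give, for $\sigma>\max(1,a+1)$,

$$h(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\frac{B(s)}{L(s)}x^{s-1}ds,\qquad B(s)=\int_0^\infty\mathcal Lh(x)\,x^{-s}dx.\tag{4.1}$$

In closed strips within $\operatorname{Re}s>a+1$, integration by parts gives $|B(s)|\le C_l(1+|s|)^{-l}\|\mathcal Lh\|_{a,l}$. By (a), $1/L$ has polynomial growth for $\operatorname{Re}s\ge a'+1$. Move the contour to that line and differentiate. ∎

**Lemma 4.2** For $f\in C_c^\infty(x_0,\infty)$ there is a smooth $g$ on $(0,\infty)$ with $\mathcal Tg=f$. It vanishes for $p\ge p_*$, where $p_*^2<\Lambda$, and it satisfies $|D^ig(p)|\le C_{i,\alpha}p^\alpha$ for every $i$ and every $\alpha<1-\Theta$.

**Proof** With $g(p)=h(\pi/(2p))$, the equation is

$$\sum_n\frac{\chi(n)}nW_n(x)\,h(z_n(x)/n)=\frac\pi4f(x).\tag{4.2}$$

Choose $x_*>x_0$ to the left of the support of $f$, and set $h=0$ on $(0,z_1(x_*)]$. Since $z_n/n\le z_1/2$ for $n\ge3$, equation (4.2) defines a smooth $h$ recursively. Only terms with $n\le Cx$ occur, so both bounds in (3.3) are $O(x^{-2})$.

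Fix $r$ and let $\mu(z)=\max_{i\le r}\sup_{z'\le z}|D^ih(z')|/z'$. Solve (4.2) for $h(z_1)$ and differentiate. For large $z$ and $i\le r$, this gives

$$|D^ih(z)|/z\le(1+O(z^{-2}))\sum_{n\ge3}n^{-2}\,\mu(z/2)\le\tfrac12\mu(z/2).$$

Hence $h\in\Sigma^1$.

Suppose that $h\in\Sigma^a$ with $a>-1$. By (3.3), the left side of (4.2) differs from $\mathcal Lh$, together with all $D$-derivatives, by

$$O\Big(x^{-2}\sum_{n\le Cx}n^{-1}(x/n)^a\Big)=O(x^{a-1}).$$

So $\mathcal Lh\in\Sigma^{a-1}$, and Lemma 4.1(b) gives $h\in\Sigma^{a'}$ for all $a'>\max(a-1,\Theta-1)$. Iteration reaches every $a'>\Theta-1$. ∎

**Lemma 4.3** Let $\delta\in(0,1)$. Let $\Gamma_N$ be smooth, even and $\pi$-periodic, with $\Gamma_N(0)=0$ and $|\Gamma_N^{(i)}|\le C_iN^{1+(1-\delta)i}$ for all $i$. If $N'\ge N^{1-\delta/2}$, then

$$\Gamma_N(\theta)=G(\cos^2\theta)+R(\cos^2\theta),$$

where $G$ is a polynomial of degree at most $N'$, $G(1)=0$, and $\|R\|_{C^r[0,1]}=O(N^{-\infty})$ for each $r$.

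**Proof** The coefficient of $\cos2l\theta$ in $\Gamma_N$ is $O(N(N^{1-\delta}/l)^i)$ for every $i$. As a polynomial in $\cos^2\theta$, the function $\cos2l\theta$ has degree $l$. By Markov's inequality its $C^r[0,1]$ norm is $O(l^{2r})$. Truncate the series at $N'$ and adjust the constant term. ∎

**Proof of the upper bounds in Theorems 2.2 and 2.4** The case $d=0$, $\Theta=1$ is trivial. Otherwise choose a nonzero $\alpha\in(-1,1-\Theta)$, positive if $d=0$. Take $g$ from Lemma 4.2, and choose $\lambda\in(p_*^2,\Lambda)$ and $0<\delta<1-p_*^2/\lambda$. Put $\varrho=N^{\delta-1}$ and $g_N(p)=g(p)\psi(p/\varrho)$. Then

$$|f-\mathcal Tg_N|(x)\le C\sum_{n\le C\varrho x}n^{-1}(n/x)^\alpha,\qquad\text{so}\qquad\|f-\mathcal Tg_N\|_{(d)}\le C\varrho^{d+\alpha}.\tag{4.3}$$

Let $l=\lceil2\log N/(\lambda\tau)\rceil$, and write $g_N(p)=\Gamma_N(\theta)$ with $\cos^2\theta=e^{-l\tau p^2}$. On the support, both $\sin\theta$ and $\cos\theta$ are at least $c\varrho$. Hence $|\partial_\theta^i\log p|\le C_i\varrho^{-i}$ for $i\ge1$, and Lemma 4.3 applies with $N'=\lfloor N/l\rfloor$. The function $\tilde g(p)=G(e^{-l\tau p^2})$ lies in $\mathcal G_N$, and (3.4) gives $\|\mathcal T(\tilde g-g_N)\|_{(d)}=O(N^{-\infty})$.

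Since $G=-R$ near $0$, each fixed coefficient of $G$ is $O(N^{-\infty})$. Markov's inequality bounds the $i$th coefficient by $CN(2N^2)^i$. Since $e^{-\Lambda l\tau}\le N^{-2\Lambda/\lambda}$ and $\Lambda>\lambda$, it follows that $[\tilde g]=O(N^{-\infty})$. Apply Lemma 3.2, with $\alpha$ close to $1-\Theta$ and $\delta$ small. ∎

**Proof of Theorem 2.3** If $q_1\ge a_1$, then $x$ is bounded. The sum in (4.3) is empty for large $N$, and the preceding proof gives the claim.

Now let $\tau=T/N$. Set the right side of (3.8) equal to $\frac12(f-f'/x)$, with $H=0$ to the right of the support of $f$. Proceeding leftward over intervals $[X/3,X]$, we obtain Volterra equations of the second kind with smooth kernels. Their solution $H$ is smooth, because the integral terms gain a derivative. Cut $H$ off below $x_0$ so that $H\in C_c^\infty(0,\infty)$.

The function $g$ in (3.7) is then an even Schwartz function with $g(0)=0$. The difference $\mathcal Tg-f$ solves $F'=xF$ on $[x_0,\infty)$ and vanishes for large $x$, so it is zero.

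Multiply $g$ by $1-\psi(|p|N^{-1/4})$. By (3.4), this changes $\mathcal Tg$ by $O(N^{-\infty})$. In the variable defined by $\cos^2\theta=e^{-\tau p^2}$, the resulting function is supported in $|\theta|\le CN^{-1/4}$ and has $i$th derivative $O(N^{i/2})$. Lemma 4.3, (3.4) and Lemma 3.2 complete the proof. ∎

## 5. Populations with Identical Records

Define $\mathcal Sm(\xi)=\int S(x,\xi)m(x)\,dx$, which depends only on the values of $m$ at $x\le\xi$. For $g\in\mathcal G_N$ and polynomially bounded $m$ supported in $[x_0,\infty)$, (3.7) gives

$$\int m\,\mathcal Tg\,dx=\int H\,\mathcal Sm\,d\xi.\tag{5.1}$$

We will solve $\mathcal Sm=\phi$ with $m$ decaying as fast as possible. Define $m_n$ by

$$m_n(z_n(x))=m(x)W_n(x)/z_n'(x).\tag{5.2}$$

In the next two lemmas, $x_1>x_0$ is fixed.

**Lemma 5.1** If $a>-2$ and $m\in\Sigma^a$ is supported in $[x_1,\infty)$, then

$$\|\mathcal Sm-2\mathcal Lm\|_{a-2,r}\le C_r\|m\|_{a,r+5}.$$

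If the support lies in a fixed compact set, then also $\|\mathcal Sm\|_{-2,r}\le C_r\|m\|_{0,r+5}$.

**Proof** First let $m$ be supported in $[Y,4Y]$. Integrate (3.6) against $m$ and differentiate in $\xi$ to get

$$\mathcal Sm(\xi)=2\sum_n\chi(n)\int m_n(z)\sin\frac{n\pi\xi}{2z}\,\frac{dz}z.$$

The same series with $m$ in place of $m_n$ equals $2\mathcal Lm(\xi)$. This follows from the Poisson formula $\sum\chi(n)\sin(n\pi t/2)=\sum\chi(n)\delta(t-n)$ on $t>0$.

By Lemma 3.1, $m_n$ is supported where $z\asymp Y$, and $\|m_n-m\|_{0,l}\le C_ln^2Y^{-2}\|m\|_{0,l+1}$. The integrals are multiplicative convolutions, so $D$ passes onto $m_n$. Four integrations by parts gain the factor $(n\xi/Y)^{-4}$. This justifies the termwise differentiation, proves the last assertion, and gives

$$|D^i(\mathcal Sm-2\mathcal Lm)(\xi)|\le C_iY^{-2}(Y/\xi)^4\|m\|_{0,i+5}.$$

The left side vanishes for $\xi<Y$. Summing over a dyadic partition of unity proves the first assertion. ∎

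**Lemma 5.2** Let $a>\Theta-1$. There is $r_0$ with the following property. For each $\phi\in\Sigma^{-2}$ supported in $[x_1,\infty)$, the equation $\mathcal Sm=\phi$ has a solution supported in $[x_1,\infty)$, depending linearly on $\phi$, such that

$$\|m\|_{a,r}+\|\mathcal Lm\|_{-1,r}\le C_r\|\phi\|_{-2,r+r_0}\qquad\text{for all }r.$$

**Proof** Put $m=\frac12(w+(w/x)')$. Transposing (3.8) gives $\mathcal Sm=w+\mathcal Bw$, where

$$\mathcal Bw(\xi)=\sum_{n\ge3}w(\xi/n)+\sum_nI_n(\xi/n),\qquad I_n(v)=\int_0^vxE_n(nx(v-x),x)w(x)\,dx.$$

Solving Volterra equations on the intervals $[3^ix_1,3^{i+1}x_1]$ gives a unique $w$ supported in $[x_1,\infty)$ with $w+\mathcal Bw=\phi$. It is smooth, and its $C^r$ norm on any bounded interval is at most $C\|\phi\|_{-2,r}$.

We next bound its growth. For a function $w$ supported in $[X,\infty)$, with $X$ large and $A\ge0$, we claim that

$$\|I_n\|_{A,r}\le n^3\big(C_0\mathbf 1_{n\ge3}+C_rX^{-2}\big)\|w\|_{A,r},\tag{5.3}$$

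where $C_0$ is absolute. Split $I_n$ by a smooth cutoff $\psi_0(x/v)\in[0,1]$, equal to $0$ below $\frac23$ and to $1$ above $\frac34$.

In the part with $x\ge2v/3$, substitute $u=nx(v-x)$. Then $x=vt$, where $t=\frac12(1+\sqrt{1-4\sigma})$ and $\sigma=u/(nv^2)$. This part becomes

$$\frac1n\int_0^\infty E_n(u,vt)\,\beta(\sigma)\,w(vt)\,du,\qquad\beta=\frac{t\,\psi_0(t)}{2t-1}.$$

The function $\beta$ is smooth, bounded by $2$, and zero for $\sigma\ge\frac29$. The operator $v\partial_v$ acts on functions of $\sigma$ as $-2\sigma\partial_\sigma$. After $i$ differentiations, one term is $(\ell_n+n\ell_n')\beta D^iw$, and it vanishes for $n=1$. Every other term has a factor $x^{-2}\le X^{-2}$ or a factor $O(\sigma)=O(uX^{-2})$. Thus (3.5) gives (5.3) for this part.

In the other part, $X\le x\le3v/4$, so $u\ge nXv/4$. Differentiating at fixed $x$ and using (3.5), we obtain the bound $C_r(nv)^{C_r}3^ne^{-nXv/8}v^A\|w\|_{A,r}$. Since $v\ge X$, this proves (5.3).

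On functions supported in $[X,\infty)$, the norm of $\mathcal B$ for $\|\cdot\|_{A,r}$ is therefore at most

$$\sum_{n\ge3}n^{-A}(1+C_0n^3)+C_rX^{-2}\sum_nn^{3-A}.$$

This is less than $\frac12$ for a large absolute constant $A$ and a large $X=X(r)$.

Return to the solution $w$, and put $w_2=w\psi(x/X)$ and $w_1=w-w_2$. Then $w_2+\mathcal Bw_2=\phi-w_1-\mathcal Bw_1$. The right side is supported in $[X,\infty)$. By the local bound and the last assertion of Lemma 5.1, its $\|\cdot\|_{A,r}$ norm is at most $C_r\|\phi\|_{-2,r+6}$. The Neumann series and Volterra uniqueness now give

$$\|m\|_{A,r}\le C_r\|\phi\|_{-2,r+7}\qquad\text{for all }r.$$

Finally, $2\mathcal Lm=\phi-(\mathcal Sm-2\mathcal Lm)$. Alternating Lemmas 5.1 and 4.1(b), as in the proof of Lemma 4.2, lowers $A$ to $\min(a,1)$. The number of steps and the loss of derivatives do not depend on $r$. One more application of Lemma 5.1 bounds $\|\mathcal Lm\|_{-1,r}$. ∎

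The next lemma is where the fixed sampling interval is used.

**Lemma 5.3** Fix $X>x_0$, $a>-1$ and $\varepsilon>0$. For $g\in\mathcal G_N$, let $H$ be as in (3.9), and put $\Delta=\|\mathbf 1_{[X,\infty)}\mathcal Tg\|_{(d)}$. For all large $N$, uniformly in $g$:

(a) $|H(z)|\le N^C\Delta$ for $|\operatorname{Im}z|\le1$;

(b) $J_a:=\int_X^\infty|\mathcal Tg|\,x^adx\le N^{d+a+1+\varepsilon}\Delta$;

(c) $|H(\xi)|\le N^{d+\Theta+\varepsilon}\Delta$ for $0\le\xi\le2X$.

**Proof** Let $M=\sup|g|$. Then $g$ is a trigonometric polynomial of degree $2N$, bounded by $M$, in the variable $\theta(p)=\operatorname{sgn}(p)\arccos e^{-\tau p^2/2}$. Since $\theta'$ is a Schwartz function, Bernstein's inequality gives

$$|g(p)-g(\infty)|\le CMNe^{-\tau p^2/2},\qquad\|g^{(K)}\|_{L^1}\le C_KMN^K\quad(K\ge1).$$

By (3.9), (3.7) and (3.5), it follows that for $K\ge3$ and $\xi\ge x_0$,

$$\sup_{|\operatorname{Im}z|\le R}|H(z)|\le C_RMN^2,\qquad|H(\xi)|+|H'(\xi)|+|\mathcal Tg(\xi)|\le C_KMN(N/\xi)^K.\tag{5.4}$$

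Splitting $J_a$ at $x=N^{1+\delta}$, for any $\delta>0$, gives

$$J_a\le CN^{(1+\delta)(d+a+1)}\Delta+M\cdot O(N^{-\infty}).\tag{5.5}$$

We must bound $M$. Fix $a'>\Theta-1$, let $r_0$ be as in Lemma 5.2 for $a'$, and put

$$|H|_v=\sup\Big\{\Big|\int H\phi\Big|:\phi\in C_c^\infty(v,v+1),\ \|\phi\|_{C^{r_0}}\le1\Big\}.$$

Lemma 5.2 and (5.1) give $|H|_v\le Cv^{r_0+2}J_{a'}$ for $v\ge X$.

For each $\beta\in(0,1)$ there are $R$ and $C$ such that every entire function $H$ satisfies

$$\sup_{|z-v|\le X}(|H|+|H'|)\le C\,|H|_v^\beta\sup_{|z-v|\le R}|H|^{1-\beta}.\tag{5.6}$$

Indeed, convolve $H$ with a kernel of width $t\le\frac13$, integral one, and vanishing moments of orders $1,\dots,l-1$. On the middle third of $[v,v+1]$ this gives $|H|\le C(t^{-r_0-1}|H|_v+t^l\sup|H|)$. Optimizing in $t$ gives the exponent $l/(l+r_0+1)$ there. Now apply the two-constants theorem in the disc slit along that segment, followed by Cauchy's estimate. The harmonic measure of the slit tends to $1$ on compact sets as $R\to\infty$, so (5.6) holds for large $l$ and $R$.

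By (3.7), $M\le2\int_0^\infty|H'|$. By (5.4), the integral over $[N^2,\infty)$ is at most $M/4$ for large $N$. On $[0,N^2]$, use (5.6) with $\beta=\frac12$. This gives $M\le N^C(J_{a'}M)^{1/2}$, so $M\le N^{2C}J_{a'}$. Inserting (5.5) and absorbing its last term, we obtain $M\le N^{C'}\Delta$.

Now (a) follows from (5.4), and (b) from (5.5). For (c), choose $a'$ close to $\Theta-1$, and then use (5.6) with $v=X$ and $\beta$ close to $1$. ∎

In the remaining proofs, $X$ lies to the right of the support of $f$. We write $\Delta'=\|f-\mathcal Tg\|_{(d)}$, so that $\Delta\le\Delta'$.

**Proof of the lower bound in Theorem 2.2** By Lemma 5.1, $\mathcal Sf\in\Sigma^{-2}$. Split it as $\phi_1+\phi_2$, where $\phi_2=\psi(\xi/X)\mathcal Sf$. Lemma 5.3(c) bounds $\int H\phi_1$. Lemma 5.2, (5.1) and Lemma 5.3(b) bound $\int H\phi_2$. Together they give, for every $g\in\mathcal G_N$,

$$0<\int f^2=\int f\,(f-\mathcal Tg)+\int H\,\mathcal Sf\le CN^{d+\Theta+\varepsilon/2}\Delta'.$$

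Lemma 3.2 completes the proof. ∎

To replace $\Theta$ by $\frac12$, we choose $\phi$ so as to cancel the zeros that lie to the right of the critical line. This is possible because of the zero-density theorem [8, Theorem 12.1]. It implies that for each $\delta>0$ there is $c\in(0,1)$ such that, counting multiplicities,

$$\#\{\rho:L(\rho)=0,\ \operatorname{Re}\rho\ge\tfrac12+\delta,\ |\operatorname{Im}\rho|\le Z\}=O(Z^{1-c}).\tag{5.7}$$

**Proof of Theorem 2.1** Regard $I$ as an interval in $x$, and fix $X$ to its right. Choose a compact interval $I_0$ in the interior of $I$. Choose $\psi_1\in C^\infty_{I_0}$ equal to $1$ on some interval, and write the length of that interval as $2\pi/k$.

Fix $\delta\in(0,\frac14)$, with $c$ as in (5.7). For a large integer $\nu$, consider

$$\phi(x)=\psi_1(x)\sum_{l=\nu}^{2\nu}\beta_le^{iklx},\qquad\beta_l\in\mathbb C,\quad\sum|\beta_l|=1.$$

Then $\|\phi\|_{C^i}\le C_i\nu^i$ and $\|\phi\|_{L^2}^2\ge1/(C\nu)$. Let $m$ be the solution of $\mathcal Sm=\phi$ from Lemma 5.2, with $a=1$. It vanishes to the left of $I_0$. The function $B(s)=\int\mathcal Lm(x)\,x^{-s}dx$ is holomorphic for $\operatorname{Re}s>0$. For every $i\ge0$,

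$$|B(s)|\le C_i\nu^{i+r_0}(1+|s|)^{-i},\qquad\tfrac14\le\operatorname{Re}s\le3.\tag{5.8}$$

Put $Z=\nu^{1+c}$. Require $B$ to vanish, with multiplicity, at the zeros of $L$ with $\operatorname{Re}\rho\ge\frac12+\delta$ and $|\operatorname{Im}\rho|\le Z+1$. By (5.7), these are $O(\nu^{1-c^2})$ homogeneous linear conditions on $\nu+1$ coefficients. They can therefore be met for large $\nu$.

Apply (4.1) to $m$ with $\sigma=2$, and move the part $|\operatorname{Im}s|\le Z$ of the contour to $\operatorname{Re}s=\frac12+2\delta$. No pole is crossed. By Lemma 4.1(a) and (5.8), $|B/L|\le\nu^C$ on the new segment. By the same bounds with $i$ large, the horizontal segments and the remaining rays contribute $x\cdot O(\nu^{-\infty})$. Hence

$$|m(x)|\le\nu^Cx^{-1/2+2\delta}+C_K\nu^{-K}x\qquad\text{for every }K.\tag{5.9}$$

Replace $\phi$ and $m$ by their real parts or by their imaginary parts, so as to keep $\|\phi\|_{L^2}^2\ge1/(C\nu)$. The kernel $S$ is bounded on $I_0\times I_0$, so $\|m\|_{L^2(I_0)}^2\ge1/(C\nu)$. Let $f=\psi_2m$, where $\psi_2\in C_I^\infty$ is nonnegative and equals $1$ on $I_0$. Then $\|f\|_{C^r}\le\nu^C$ and $\int fm\ge1/(C\nu)$.

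For any $g\in\mathcal G_N$, (5.1) gives

$$\int fm=\int(f-\mathcal Tg)\,m+\int H\phi.$$

Estimate the first term by (5.9) and Lemma 5.3(b). In the second, integrate by parts against $e^{iklx}$ and use Lemma 5.3(a). The result is

$$\nu^{-1}\le\big(\nu^CN^{d+1/2+3\delta}+C_K\nu^{-K}N^C\big)\Delta'.$$

Here $C$ depends on $\delta$ and $r$, but not on $\nu$, $N$ or $K$. Take $\delta=\varepsilon/6$, then $\nu=\lceil N^{\varepsilon'}\rceil$ with $\varepsilon'$ small, and then $K$ large. Normalizing $f$ and applying Lemma 3.2 proves the first assertion.

That assertion, used with $\varepsilon/2$ and every $r$, shows that the continuous seminorms $N^{d+1/2+\varepsilon}\omega_N$ are not equicontinuous on $C_I^\infty$. The second assertion follows from the Banach–Steinhaus theorem. ∎

## 6. The Washout Problem

**Proof of Theorem 2.4** The upper bound was proved in Section 4. If $\Theta=\frac12$, the stated rate follows from it and Theorem 2.2. Conversely, suppose that $L(\rho)=0$ with $\beta=\operatorname{Re}\rho\in(\frac12,1)$.

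For $z\ge z_*=z_1(x_0)$, put

$$\mathcal Rm(z)=\sum_n\chi(n)m_n(nz),$$

with $m_n$ as in (5.2). For $m^0(x)=x^{-\rho}$, Lemma 3.1 gives $m_n^0(nz)=(nz)^{-\rho}+O((nz)^{-2-\beta})$. The series $\sum\chi(n)n^{-\rho}$ converges to $0$, so $\mathcal Rm^0=O(z^{-2})$.

We solve $\mathcal R\tilde m=-\mathcal Rm^0$, taking $\tilde m_1$ as the unknown. For $n\ge3$, the term $\tilde m_n(nz)$ is a bounded multiple of $\tilde m_1(z')$, where $z'\ge2z$ and $z'\asymp nz$. As $z\to\infty$, the multiplier and $z'/(nz)$ both tend to $1$, uniformly in $n$. Since $\sum_{n\ge3}n^{-2}<\frac14$, the equation is solved by contraction in the norm $\sup z^2|\tilde m_1|$ on a half-line. The solution extends down to $z_*$ by recursion in finitely many steps. We obtain

$$m=x^{-\rho}+O(x^{-2}),\qquad\mathcal Rm=0\text{ on }[z_*,\infty),$$

and the partial sums of $\mathcal Rm$ are uniformly bounded.

Let $g\in\mathcal G_N$, and split it as $g_-+g_+$ according to whether $p<\sqrt\Lambda$ or $p\ge\sqrt\Lambda$. By the second bound in (3.4), we may integrate $\mathcal Tg_-$ against $m$ term by term. Substitute $z_n(x)=nz$ in the $n$th term. Since $g(\pi/(2z))=O(z^{-2})$, dominated convergence gives

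$$\int m\,\mathcal Tg_-\,dx=\frac4\pi\int_{z_*}^\infty g\Big(\frac\pi{2z}\Big)\mathcal Rm(z)\,dz=0.$$

Each function $e^{-j\tau p^2}/p$ is monotone, so $V(g_+/p)\le C[g]$. Hence (3.4) gives $|\int m\,\mathcal Tg|\le C[g]$.

Choose $f\in C_c^\infty(x_0,\infty)$ with $\int fm\ne0$. Lemma 5.3(b) with $a=-\beta$ gives

$$0<\Big|\int fm\Big|\le C\big(N^{d+1-\beta+\varepsilon}\Delta'+[g]\big).$$

By Lemma 3.2, $\omega_N^*(f)\ge cN^{-d-1+\beta-\varepsilon}$ for every $\varepsilon>0$. Since $\beta>\frac12$, the rate $N^{-d-1/2+o(1)}$ fails for this $f$. ∎

## 7. Discussion and Concluding Remarks

When the diffusivity can approach zero, lengthening the record and sampling it more densely have very different effects. Lengthening reduces the worst-case ambiguity in smooth averages at best like a fixed power of $N$. Denser sampling reduces it faster than every power. Repeating episodes of the same length does not reduce it at all.

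In the proof of Lemma 3.2, the uniform density can be replaced by any density that stays away from $\gamma_1$ and $\gamma_2$. For wide enough density bounds, one of the two indistinguishable populations may therefore be taken to be the truncated normal law fitted in [11]. The other need not be normal, so our results do not concern identifiability within that parametric family.

The results are asymptotic. We have not estimated the constants for realistic sampling intervals, and our upper bounds do not cover measurement noise of fixed variance.

Unconditionally, we have placed the exponent for exact samples between $d+1-\Theta$ and $d+\frac12$. For bounded densities it thus lies between $2$ and $\frac52$. The recent preprint [9] states that all Dirichlet $L$-functions are zero-free for $\operatorname{Re}s>\frac78$. Granting this, Theorem 2.2 gives $\omega_N(f)\le N^{-d-1/8+o(1)}$. A proof of the Riemann hypothesis for the zeta function is reported in [6], but the statement needed here concerns $L$, and we have kept it as a hypothesis. None of our proofs uses either announcement.

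Theorem 2.4 shows that the hypothesis is necessary for the rate $N^{-d-1/2+o(1)}$ in the washout problem. Exact samples also carry the faster modes, and we do not know whether the upper bound for them can be proved without it.
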